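# Identifiability via Covariate Adjustment: A Short Proof by Changing One Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Detommaso, Brückner, Schulz and Chernozhukov characterized identifiability via covariate adjustment by an independence condition on each exogenous variable of a structural causal model. We give a short, direct proof of their theorem, which needs neither their case analysis of paths nor the graphical adjustment theorem on which it rests. Sufficiency follows by substituting structural equations. Necessity follows, once mediators are excluded, by changing the variance of one exogenous variable. We also derive their formula for the causal bias by an ordinary change of variables, which supplies a missing term.

## 1. Introduction

Observational data tell us how an outcome $Y$ is distributed given a treatment $X$ and covariates $O$. Decisions require the distribution of $Y$ after the intervention $X\leftarrow x$. Covariate adjustment passes from the first to the second by averaging over $O$. The main theorem of Detommaso et al. (2021, Theorem 2.4) says when this is correct: each exogenous variable that matters for $Y$ must be independent of $X$ given $O$.

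To see why such a condition should be necessary, think of regressing crop yield on the amount of fertilizer. Now move to a region where soil quality varies more, but where farmers and plants respond to it in the same way. The effect of fertilizer is unchanged. If soil quality is present in both the unexplained part of fertilizer use and the unexplained part of yield, however, the regression slope changes. The slope is then wrong in at least one of the two regions.

We turn this observation into a proof. A single least-squares identity covers confounding and selection bias together, so we never need to ask which kind of path causes the bias.

### 1.1 Related Work

The proof of Detommaso et al. (2021), the only one known to us, has two layers. A nested case analysis shows that their condition is equivalent to the *adjustment criterion* of Shpitser et al. (2010). The soundness and completeness of that criterion are then cited. Shpitser et al. establish these using twin networks and counter-models built along paths, and Perković et al. (2018, Appendix E) give further proofs. Our argument replaces both layers. For sufficiency, we keep the idea of Detommaso et al. of writing $Y$ in terms of the treatment, its observed non-descendants, and noise.

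The closest work on *linear models* is Henckel et al. (2022). In computing asymptotic variances, they use the graphical criterion to show that, under valid adjustment, the treatment and outcome residuals involve disjoint sets of errors. We obtain this disjointness from validity alone. The identity we use is a population version of the formula for reweighting one observation in least squares (Belsley et al., 1980). Shimokawa (2025) gives a related graphical condition for a regression coefficient to equal a controlled effect.

Lemma 1.1 below is classical (Geiger & Pearl, 1990; Spirtes et al., 2000). We include a short proof by counting walks, in the spirit of Koster (2002) and Zhao (2024). The density calculation for the bias is an instance of the transport equation, as used for pathwise gradients by Jankowiak & Obermeyer (2018).

### 1.2 Preliminaries

Let $\mathcal G$ be a directed acyclic graph (DAG) on a finite set $\mathcal V$. A structural causal model (SCM) with graph $\mathcal G$ consists of independent exogenous variables $U_V$ and equations $V=f_V(\mathrm{Pa}(V),U_V)$. Adding the nodes $U_V$ and the edges $U_V\to V$ gives the DAG $\mathcal G^+$.

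Fix distinct $X,Y\in\mathcal V$ and covariates $\mathcal O\subseteq\mathcal V\setminus\{X,Y\}$. Let $\underline{\mathcal O}$ consist of the covariates that are not descendants of $X$. We write $O,\underline O$ for the corresponding vectors, and $Y^x$ for the outcome under $X\leftarrow x$.

A path is *open* given a set $\mathcal Z$ if its non-colliders lie outside $\mathcal Z$ and each collider is in $\mathcal Z$ or has a descendant there. The symbol $\perp$ denotes d-separation in $\mathcal G^+$, that is, the absence of an open path. The only graphical result we use without proof is the global Markov property: in every SCM, d-separation of sets of nodes implies their conditional independence (Pearl, 2009).

In a *linear Gaussian* model on a DAG, each node is a weighted sum of its parents plus its own independent, centered Gaussian noise of positive variance. On $\mathcal G$, such a model has
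$$
\mathbb E[Y\mid x,o]=\beta x+\gamma^\top o,\qquad \mathbb E[Y^x]=\tau x .
$$
The effect $\tau$ depends on the edge weights but not on the noise variances.

**Lemma 1.1.** *In any DAG, let $A,B\notin\mathcal Z$ be nodes joined by a path that is open given $\mathcal Z$. In the linear Gaussian model with unit noise variances, $\mathrm{Cov}(A,B\mid\mathcal Z)\ne0$ for almost all edge weights.*

*Proof.* Deferred to Appendix A.2. ∎

## 2. Identification and quantification

This section states (i) the characterization of identifiability and (ii) the results on causal bias.

### 2.1 The exogenous criterion for covariate adjustment

As in Shpitser et al. (2010), the effect of $X$ on $Y$ is *identified by covariate adjustment* if
$$
p(Y^x)=\int p(Y\mid x,o)\,p(\mathrm do)\tag{1}
$$
for almost every $x$, in every SCM with graph $\mathcal G$ in which the right side is well defined. Being well defined means the usual overlap condition, $P_X\otimes P_O\ll P_{X,O}$.

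**Definition 2.1** (Detommaso et al., 2021). The *causal exogenous set* $\mathcal U^C$ consists of the exogenous ancestors $U$ of $Y$ in $\mathcal G^+$ with $U\not\perp Y\mid X,\underline{\mathcal O}$.

**Assumption 2.2.** The exogenous variables have strictly positive densities on their domains.

**Theorem 2.3.** *For SCMs satisfying Assumption 2.2, the following are equivalent.*

- *(a) The effect of $X$ on $Y$ is identified by covariate adjustment.*
- *(b) $U\perp X\mid\mathcal O$ for every $U\in\mathcal U^C$.*
- *(c) $\beta=\tau$ in every linear Gaussian model on $\mathcal G$.*

*Proof.* Deferred to Appendix A.1. ∎

The equivalence of (a) and (b) is the theorem of Detommaso et al. The structural equations in (a) are arbitrary, and the variables may be multivariate.

**Remark 2.4.** Like the original proof, we read the independences in Definition 2.1 and (b) off $\mathcal G^+$. In a faithful SCM they are the same as the probabilistic ones. Without faithfulness, the probabilistic reading would make the theorem false. Take standard Gaussian noises, $\mathcal O=\emptyset$, and
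$$
V_j=\operatorname{sign}(U_{V_j})\ \ (j=1,2),\qquad X=V_1V_2+U_X,\qquad Y=V_1V_2+U_Y .
$$
Each exogenous ancestor of $Y$ is independent of $X$. Yet $p(Y\mid x)$ varies with $x$, while $p(Y^x)$ does not.

### 2.2 Quantification of the bias

We take $x$ and $Y$ to be scalar; otherwise the statements apply to each coordinate. Write $Y^x=F(x,\mathbf U)$, where $\mathbf U$ collects all exogenous variables. The *causal bias* of Detommaso et al. (2021, equations (5) and (6)) is
$$
\mathcal B(x,o)=\partial_x\mathbb E[Y\mid x,o]-\mathbb E[\partial_xF(x,\mathbf U)\mid x,o].
$$
As in that work, we consider *regular* models, in which these derivatives exist and may be taken under the integral sign.

**Corollary 2.5.** *The effect is identified by covariate adjustment if and only if $\mathcal B=0$ in every regular SCM with graph $\mathcal G$.*

*Proof.* Under (b), equation (3) in Appendix A.1 expresses $Y^x$ as $g(x,\underline O,U_{\mathcal D})$, with $U_{\mathcal D}$ independent of $X$ given $O$. Both terms of $\mathcal B$ then equal $\mathbb E[\partial_xg(x,\underline o,U_{\mathcal D})\mid o]$. Conversely, $\mathcal B=\beta-\tau$ in linear Gaussian models, so zero bias gives (c). ∎

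For $V_i\in\{X\}\cup\mathcal O$, let $U_i$ be its exogenous variable and $p_i$ the density of $U_i$. Let $W$ collect all remaining exogenous variables, including $U_Y$. In the equation for $V_i$, recursively substitute the equations of the unobserved nodes and fix the observed ones at $(x,o)$. Call the result $f_i(x,o,w,u_i)$.

**Theorem 2.6.** *Consider a regular SCM satisfying Assumption 2.2 in which $F$ and the $p_i$ are $C^1$. Suppose each $f_i$ is $C^2$ in $(x,u_i)$, and $u_i\mapsto f_i$ is a diffeomorphism between the open domains of $U_i$ and $V_i$. Put*
$$
b_i=-(\nabla_{u_i}f_i)^{-1}\,\partial_x(f_i-v_i),
$$
*where $v_i=x$ when $V_i=X$. Then, with $\bar F=F-\mathbb E[F\mid x,o]$,*
$$
\mathcal B(x,o)=\sum_i\mathbb E\Big[\big(\nabla_{u_i}F+\bar F\,\nabla\log p_i\big)\,b_i+\bar F\,\operatorname{div}_{u_i}b_i\ \Big|\ x,o\Big].\tag{2}
$$

*Proof.* Deferred to Appendix A.3. ∎

**Remark 2.7.** Without the divergence term, (2) is Theorem 2.10 of Detommaso et al., with the sign obtained in their appendix. That term contributes nothing when $V_i=\phi_i(m_i(\mathrm{Pa}(V_i))+\sigma_iU_i)$ for a fixed diffeomorphism $\phi_i$ and a constant $\sigma_i\neq0$. Indeed, the matrix $K_i$ in (5) then depends on $v_i$ alone, so $\operatorname{div}_{u_i} b_i$ is constant given $(x,o)$. Section 3.2 shows that the term cannot be dropped in general.

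## 3. Examples

Noises in this section are standard Gaussian unless stated otherwise.

### 3.1 The three linear biases

In each of the following models $\tau=1$.

**Confounding.** Let $V=U_V$, $X=V+U_X$, $Y=X+V+U_Y$ and $\mathcal O=\emptyset$. Giving $U_V$ variance $1+t$ yields $\beta=1+\frac{1+t}{2+t}$, which moves with $t$.

**Overcontrol.** Let $X=U_X$, $V=X+U_V$, $Y=V+U_Y$ and $\mathcal O=\{V\}$. Here $\beta=0$ for all variances. This is why the proof treats mediators first.

**Selection.** Let $X=U_X$, $Y=X+U_Y$, $V=Y+U_V$ and $\mathcal O=\{V\}$. Giving $U_Y$ variance $1+t$ yields $\beta=\frac1{2+t}$, which again moves with $t$.

### 3.2 A bias carried by the divergence term

Let $X=U_X$, $Y=U_Y$ and $O=e^{XY}U_O$. At $o=0$ we have $p(y\mid x,0)\propto e^{-y^2/2-xy}$. Thus $\mathbb E[Y\mid x,0]=-x$ and $\mathcal B(x,0)=-1$.

In (2), $b_X=1$, $b_O=-YU_O$ and $\nabla_{u_i}F=0$. Since $U_X=x$ and $U_O=0$ under the conditioning, the terms without a divergence have expectation zero. The divergence term gives $-\mathrm{Var}(Y\mid x,0)=-1$, which is the whole bias.

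## 4. Conclusion and future direction

We proved the exogenous criterion for covariate adjustment directly from the structural equations. Once mediators are excluded, the criterion is necessary because a noise shared by two regression residuals lets us move the slope without moving the effect. It would be interesting to extend the argument to joint interventions on several nodes, where a covariate may follow one treatment and precede another.

## A. Proofs

### A.1 Proof of Theorem 2.3

**(b) ⇒ (a).** Let $\mathcal D\subseteq\mathcal V$ consist of $Y$ and all nodes with a directed path to $Y$ containing no node of $\{X\}\cup\underline{\mathcal O}$. Every parent in $\mathcal G$ of a node of $\mathcal D$ lies in $\mathcal D\cup\{X\}\cup\underline{\mathcal O}$. Intervening on $X$ changes neither $\underline O$ nor the equations of $\mathcal D$. Substituting those equations therefore gives one function $g$ with
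$$
Y=g(X,\underline O,U_{\mathcal D}),\qquad Y^x=g(x,\underline O,U_{\mathcal D}).\tag{3}
$$
For $V\in\mathcal D$, the defining path $U_V\to V\to\dots\to Y$ is open given $X,\underline{\mathcal O}$, so $U_V\in\mathcal U^C$. A set is d-separated from $X$ when each of its members is. Hence (b) and the Markov property make $U_{\mathcal D}$ independent of $X$ given $O$. By (3), $p(Y\mid x,o)=p(Y^x\mid o)$, and averaging over $o$ gives (1).

**(a) ⇒ (c).** Linear Gaussian models satisfy Assumption 2.2 and overlap. Taking means in (1) gives $\tau x=\beta x$. If the nodes have prescribed dimensions, place the scalar model in their first coordinates and fill the others with independent Gaussian noise.

**(c) ⇒ (b).** First, no covariate lies on a directed path from $X$ to $Y$. Otherwise, give weight 1 to the edges of that path and weight 0 to all others, and let $M$ be the last covariate on the path. Then $Y-M$ is independent of $(X,O)$, so $\beta=0$, whereas $\tau=1$.

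Let $U\in\mathcal U^C$, and take a path from $U$ to $Y$ that is open given $X,\underline{\mathcal O}$. From any of its nodes, following arrows along the path leads to a collider or to $Y$. Each node is therefore in $\{X,Y\}\cup\underline{\mathcal O}$ or is an ancestor of this set. A covariate descending from $X$ is neither, by the previous paragraph, acyclicity and the definition of $\underline{\mathcal O}$. So the path stays open given $X,\mathcal O$.

Suppose that also $U\not\perp X\mid\mathcal O$. Applying Lemma 1.1 to both paths, we find a linear Gaussian model on the DAG $\mathcal G^+$, with a unit-variance noise at every node, such that
$$
\mathrm{Cov}(U,X\mid O)\ne0,\qquad \mathrm{Cov}(U,Y\mid X,O)\ne0 .
$$
Keep the weights, change the variance of $U$ to $1+t$, and write $\mathbb E_t$ for expectation. Each $U_V$ has $V$ as its only child, so it can be absorbed into the noise of $V$. For every $t\ge0$ we thus have a linear Gaussian model on $\mathcal G$, always with the same $\tau$.

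Consider the regression residuals
$$
R=X-\mathbb E_0[X\mid O],\qquad S_t=Y-\mathbb E_t[Y\mid X,O]=Y-\beta_tX-\gamma_t^\top O .
$$
Both are linear forms in the independent noises, and their coefficients on $U$ are $\mathbb E_0[UR]$ and $\mathbb E_0[US_t]$. As $R$ is a linear combination of $X$ and $O$,
$$
0=\mathbb E_t[RS_t]=\mathbb E_0[RS_t]+t\,\mathbb E_0[UR]\,\mathbb E_0[US_t].
$$
Under $\mathbb E_0$, $R$ is orthogonal to $S_0$ and to $O$, so $\mathbb E_0[RS_t]=(\beta_0-\beta_t)\,\mathbb E_0[R^2]$. Hence
$$
(\beta_t-\beta_0)\,\mathbb E_0[R^2]=t\;\mathbb E_0[UR]\;\mathbb E_0[US_t].\tag{4}
$$
By (c), $\beta_t=\tau=\beta_0$, so the left side vanishes. Dividing by $t$ and letting $t\to0$ gives
$$
\mathrm{Cov}(U,X\mid O)\,\mathrm{Cov}(U,Y\mid X,O)=0,
$$
a contradiction. ∎

### A.2 Proof of Lemma 1.1

The conditional covariance is a rational function of the weights, so it suffices to show that it is not identically zero. Give weight $\varepsilon$ to the edges into $\mathcal Z$ and weight 1 to the others.

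Let $Z$ and $T$ be the vectors of nodes inside and outside $\mathcal Z$, with noises $\eta_Z$ and $\eta_T$. For $i\notin\mathcal Z$ and any node $j$, count the directed paths from $i$ to $j$, of length zero or more, that avoid $\mathcal Z$ except possibly at $j$. Call this number $P_{ji}$ if $j\notin\mathcal Z$, and $Q_{ji}$ if $j\in\mathcal Z$. Substituting the equations of $T$ gives
$$
T=P\eta_T+\ell(Z),\qquad \eta_Z=\ell'(Z)-\varepsilon Q\eta_T,
$$
with $\ell,\ell'$ linear. Inserting the second relation into the Gaussian noise density shows that, given $Z$, the vector $\eta_T$ has precision matrix $I+\varepsilon^2Q^\top Q$. For small $\varepsilon$, therefore,
$$
\mathrm{Cov}(T\mid Z)=\sum_{k\ge0}(-\varepsilon^2)^k\,P(Q^\top Q)^kP^\top .
$$

Let the open path from $A$ to $B$ have $k$ colliders, and cut it at each of them. Each of the $k+1$ pieces consists of two directed paths, possibly trivial, from a common node outside $\mathcal Z$. Prolong every end at a collider by a shortest directed path to $\mathcal Z$. This exhibits a positive term in the $(A,B)$ entry of $P(Q^\top Q)^kP^\top$. Since $P$ and $Q$ are nonnegative, that entry is positive, and the series for $\mathrm{Cov}(A,B\mid Z)$ is not zero. ∎

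### A.3 Proof of Theorem 2.6

Let $u_i=h_i(x,o,w)$ solve $f_i=v_i$, and put $K_i=\nabla_{v_i}h_i$. Changing variables from $U_i$ to $V_i$ in topological order gives
$$
p(w,x,o)=p(w)\prod_i p_i(h_i)\,|\det K_i| .
$$
Implicit differentiation gives $\partial_xh_i=b_i$, evaluated at $u_i=h_i$. Since $f_i$ does not involve $v_i$, the right side depends on $v_i$ only through $h_i$. Differentiating in $v_i$ thus yields $\partial_xK_i=(\nabla_{u_i}b_i)K_i$, and Jacobi's formula gives
$$
\partial_x\log|\det K_i|=\operatorname{div}_{u_i}b_i.\tag{5}
$$
Consequently,
$$
\partial_x\log p(w,x,o)=\sum_i\big(\nabla\log p_i\;b_i+\operatorname{div}_{u_i}b_i\big).\tag{6}
$$
With $h=(h_i)_i$, we have
$$
\mathbb E[Y\mid x,o]=\frac{\int F(x,w,h)\,p(w,x,o)\,\mathrm dw}{\int p(w,x,o)\,\mathrm dw}.
$$
By the chain and quotient rules,
$$
\partial_x\mathbb E[Y\mid x,o]=\mathbb E\Big[\partial_xF+\sum_i\nabla_{u_i}F\,b_i+\bar F\,\partial_x\log p(W,x,o)\ \Big|\ x,o\Big].
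$$
Subtracting $\mathbb E[\partial_xF\mid x,o]$ and inserting (6) proves (2). ∎
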